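# A Short Proof of Devroye's Conditions for the Pointwise Convergence of Nearest Neighbor Regression Estimates

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$, where $X$ has an arbitrary distribution $\mu$ on $R^d$ and $Y$ is real and bounded. Write $m(x)=E(Y\mid X=x)$. Given $x$ and $n$, rank the first $n$ observations by the distance $\|X_i-x\|$ in a fixed norm, the smaller index coming first in a tie. Denote the observation of rank $i$ by $(X_i(x),Y_i(x))$. Deterministic probability vectors $(v_{n1},\dots,v_{nn})$ then yield the *nearest neighbor estimate*

$$m_n(x)=\sum_{i=1}^n v_{ni}Y_i(x). \tag{1}$$

We put $w_n=\max_i v_{ni}$.

**Definition.** The estimate is *weakly pointwise consistent* (wpc) if, for every $d$ and every such pair $(X,Y)$, we have $m_n(x)\to m(x)$ in probability at $\mu$-almost every $x$. The properties *spc* and *cpc* are defined likewise, with almost sure and complete convergence respectively. Complete convergence means that $\sum_n P(|m_n(x)-m(x)|>\varepsilon)<\infty$ for each $\varepsilon>0$.

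Early consistency results for such estimates are due to Cover (1968), Stone (1977) and Devroye (1981). Biau and Devroye (2015, Chap. 11) give a textbook account. Devroye (1982) showed that wpc, spc and cpc correspond respectively to $w_n\to0$, $w_n\log\log n\to0$ and $w_n\log n\to0$, under side conditions on the weights that are recalled in Sect. 3. We give a short proof of all three of his theorems, in both directions.

The main simplification concerns almost sure convergence. We hold the number $k$ of neighbors fixed while the sample grows. The neighbors then change so seldom that controlling their average for all $n\le N$ costs only a factor $(k+1)\log N$ more than controlling it for one $n$. A sum over $k$ gives the $\log\log n$ threshold, with no blocking of sample sizes. For nonincreasing weights, this also removes three of the hypotheses in Devroye's sufficient condition for spc. The necessity of both logarithmic rates comes from one elementary bound on sums of random signs.

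Section 2 contains the two lemmas that we need, and Sect. 3 the theorems and their proofs.

## 2. Lemmas

Apart from elementary probability, we use two classical results, both of which the original proof also uses.

The first is the inequality of Hoeffding (1963). If $Z_1,\dots,Z_k$ are independent and $Z_i$ takes its values in an interval of length $a_i$, then for $t>0$,

$$P\Big(\Big|\sum_i (Z_i-EZ_i)\Big|\ge t\Big)\le 2\exp\Big(-2t^2\Big/\sum_i a_i^2\Big). \tag{2}$$

The second is the Lebesgue–Besicovitch differentiation theorem (Federer, 1969, Sects. 2.8–2.9). By a *ball* we mean an open or closed ball centered at $x$, of radius $\rho\ge0$. For a bounded Borel function $m$ and a probability measure $\mu$ on $R^d$, $\mu$-almost every $x$ is a *Lebesgue point*. This means that balls of positive radius have positive measure, and that for each $\varepsilon>0$ there is an $r>0$ with

$$\int_B|m(u)-m(x)|\,\mu(du)\le\varepsilon\,\mu(B)\quad\text{for all balls } B \text{ of radius at most } r. \tag{3}$$

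The theorem is usually stated for closed balls of positive radius. Open balls are increasing unions of these, and for radius $0$ the left side of (3) vanishes.

**Lemma 1.** *(A maximal inequality for nearest neighbor averages.) Fix $x\in R^d$ and $\varepsilon,r>0$. Let $f$ be a Borel function such that $f(X,Y)$ takes its values in an interval of length $1$, and*

$$\big|E\big(f(X,Y)I_{[X\in B]}\big)\big|\le\varepsilon\,\mu(B)\quad\text{for all balls } B \text{ of radius at most } r.$$

*For $1\le k<n$, rank the first $n$ observations and define the event*

$$D_{nk}=\Big[\,\|X_{k+1}(x)-x\|\le r,\ \ \Big|\sum_{i=1}^k f(X_i(x),Y_i(x))\Big|>2\varepsilon k\,\Big].$$

*Then*

$$P(D_{nk})\le 2e^{-2\varepsilon^2k}, \tag{4}$$

*and for every real $N\ge1$,*

$$P\Big(\bigcup_{n:\,k<n\le N}D_{nk}\Big)\le 2(k+1)e^{-2\varepsilon^2k}\log N. \tag{5}$$

*Proof of Lemma 1.* Take a $k$-element set $S\subset\{1,\dots,n\}$ and an index $j\le n$ outside $S$. Let $G$ be the event that the indices in $S$ occupy the first $k$ ranks, in any order, and that $j$ has rank $k+1$. These events partition the probability space. We claim that each satisfies

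$$P(D_{nk}\cap G)\le 2e^{-2\varepsilon^2k}P(G). \tag{6}$$

Fix the values of the observations with indices outside $S$, and put $\rho=\|X_j-x\|$. We may assume that $j$ ranks first among these indices and that $\rho\le r$, since otherwise $D_{nk}\cap G$ is impossible. Then $G$ occurs exactly when

$$X_i\in B_i\quad\text{for every } i\in S,$$

where $B_i$ is the ball of radius $\rho$, closed if $i<j$ and open if $i>j$. This is a product event, and we may assume that it has positive probability. Conditionally on it, the variables $f(X_i,Y_i)$, $i\in S$, remain independent, and by hypothesis their means are at most $\varepsilon$ in absolute value. Their sum is the sum appearing in $D_{nk}$. So (2), with $t=\varepsilon k$, bounds the conditional probability of $D_{nk}$ by $2e^{-2\varepsilon^2k}$. Integrating over the fixed observations gives (6), and summing (6) over all $G$ gives (4).

Next let $E_{nk}$ be the event that observation $n$ has rank at most $k+1$ among the first $n$. Call an index $j\le n$ *near* if at most $k+1$ indices $i\le n$ satisfy $\|X_i-x\|\le\|X_j-x\|$. A near index has rank at most $k+1$, so there are at most $k+1$ of them. By symmetry, each index is near with probability at most $(k+1)/n$. Since $n$ loses every tie, $E_{nk}$ is the event that $n$ is near. It is also a union of events $G$, so (6) yields

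$$P(D_{nk}\cap E_{nk})\le 2e^{-2\varepsilon^2k}\,\frac{k+1}{n}.$$

Finally, consider the first $n>k$ at which $D_{nk}$ occurs. Then $E_{nk}$ occurs too. This is automatic if $n=k+1$. For larger $n$, if $E_{nk}$ failed, the first $k+1$ neighbors would be the same as at time $n-1$, and $D_{n-1,k}$ would have occurred. Thus (5) follows by summing the last display over $k<n\le N$, because $\sum_{2\le n\le N}1/n\le\log N$. ∎

**Lemma 2.** *(Weighted sums of signs.) Let $\sigma_1,\dots,\sigma_n$ be independent and uniform on $\{-1,1\}$, and let $(v_1,\dots,v_n)$ be a probability vector with largest entry $w$. For an integer $K\ge1$, let $s$ be the sum of the $K$ largest entries (all entries if $K\ge n$). Then*

$$P\Big(\sum_i v_i\sigma_i\ge s\Big)\ge2^{-K-1}\qquad\text{and}\qquad\sum_i v_i^2\le s\Big(w+\frac1K\Big).$$

*Proof of Lemma 2.* With probability at least $2^{-K}$, the signs attached to the $K$ largest entries all equal $1$. The rest of the sum is independent of these signs and symmetric, so it is nonnegative with probability at least $1/2$. This proves the first inequality.

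The $K$ largest entries contribute at most $ws$ to $\sum v_i^2$. The others are each at most $s/K$ and add up to at most $1$, so they contribute at most $s/K$. ∎

## 3. Main Results

The conditions on the weights are numbered as in Devroye (1982). Limits are taken as $n\to\infty$.

$$\sum_i v_{ni}^2\ge a\,w_n\quad\text{for some } a>0 \text{ and all large } n; \tag{7}$$

$$\sum_{i>\alpha/w_n}v_{ni}\to0\quad\text{for some }\alpha>0; \tag{8}$$

$$\sum_{i>\theta n}v_{ni}\to0\quad\text{for every }\theta>0; \tag{9}$$

$$w_n\to0; \tag{10}$$

$$w_n\log n\to0; \tag{11}$$

$$w_n\log\log n\to0; \tag{12}$$

$$v_{n1}\ge v_{n2}\ge\dots\ge v_{nn}\quad\text{for every } n. \tag{13}$$

A positive sequence $(a_n)_{n\ge3}$ is called *semimonotone* if, for some $c>0$, we have $a_{n'}\ge c\,a_n$ whenever $n'>n$. An unbounded semimonotone sequence tends to infinity.

**Theorem 1.** *Conditions (8), (9) and (10) together imply wpc. Conversely, wpc implies (9) and (10).*

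**Theorem 2.** *Conditions (8), (9) and (11) together imply cpc. Conversely, cpc implies (9) and (10). It also implies (11), provided that (7) holds and $1/(w_n\log n)$ is semimonotone.*

**Theorem 3.** *Conditions (9), (12) and (13) together imply spc. Conversely, spc implies (9) and (10). It also implies (12), provided that (7) holds and $1/(w_n\log\log n)$ is semimonotone.*

Theorems 1 and 2 are those of Devroye (1982), and Theorem 3 contains his third theorem. For sufficiency he assumes in addition that (8) holds, that $w_n$ is monotone, and that $w_{\lfloor n/2\rfloor}=O(w_n)$. For the necessity of (12) he assumes (8) in place of (7). Condition (8) implies (7): for large $n$ the first $\lfloor\alpha/w_n\rfloor$ weights add up to at least $1/2$, so the Cauchy–Schwarz inequality gives $\sum_i v_{ni}^2\ge w_n/(4\alpha)$.

*Remark 1. (Equal weights.)* For the plain average over $k_n$ neighbors, $w_n=1/k_n$. Conditions (7), (8) and (13) hold, and (9) means that $k_n/n\to0$. This estimate is therefore spc whenever $k_n/n\to0$ and $k_n/\log\log n\to\infty$, however irregular the sequence $k_n$ may be. The converse holds when $k_n/\log\log n$ is semimonotone.

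### Proof of Theorems 1 and 2

*The sufficiency.* The weights add up to $1$, so after an affine change of $Y$ we may assume that $0\le Y\le1$ and $0\le m\le1$. Fix a Lebesgue point $x$ and $\varepsilon>0$, and take $r$ as in (3). Let $p>0$ be the measure of the closed ball of radius $r$. Let $F_n$ be the event that this ball contains at most $pn/2$ of the points $X_1,\dots,X_n$. By (2), $P(F_n)\le2e^{-p^2n/2}$. Moreover,

$$\text{outside } F_n,\qquad \|X_{k+1}(x)-x\|\le r\quad\text{for all } k\le pn/2. \tag{14}$$

Assume (8)–(10), noting that (11) implies (10), and set $k=\lfloor\alpha/w_n\rfloor$. For every $\theta>0$ we have $\theta nw_n\ge\sum_{i\le\theta n}v_{ni}\to1$, so $nw_n\to\infty$. Hence $1\le k\le pn/2$ for large $n$. Since $w_n\le\alpha/k$,

$$|m_n(x)-m(x)|\le\Big|\sum_{i=1}^n v_{ni}\big(Y_i(x)-m(X_i(x))\big)\Big|+\frac{\alpha}{k}\sum_{i=1}^k|m(X_i(x))-m(x)|+\sum_{i>k}v_{ni}. \tag{15}$$

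Given $X_1,\dots,X_n$, the summands in the first term are independent and centered, with ranges of length at most $v_{ni}$. As $\sum_i v_{ni}^2\le w_n$, inequality (2) shows that this term exceeds $\varepsilon$ with probability at most $2e^{-2\varepsilon^2/w_n}$.

For the second term, apply Lemma 1 to $f(u,y)=|m(u)-m(x)|$, for which the hypothesis is (3). By (14), this term is at most $2\alpha\varepsilon$ outside $D_{nk}\cup F_n$. The third term is at most $\varepsilon$ for large $n$, by (8). So for large $n$, (4) gives

$$P\big(|m_n(x)-m(x)|>2(1+\alpha)\varepsilon\big)\le2e^{-2\varepsilon^2/w_n}+2e^{-2\varepsilon^2k}+2e^{-p^2n/2}.$$

Because $k>\alpha/w_n-1$, the right side tends to $0$ under (10) and is summable under (11).

*The necessity.* Both cpc and spc imply wpc, so it is enough to derive (9) and (10) from wpc.

For (9), let $0<\theta<1$. Take $Y=X$, with $P(X=0)=\theta/2$ and $P(X=1)=1-\theta/2$. By Markov's inequality, with probability at least $1/2$ no more than $\theta n$ of $X_1,\dots,X_n$ equal $0$. In that case $m_n(0)\ge\sum_{i>\theta n}v_{ni}$. Since $0$ is an atom of $\mu$, wpc requires $m_n(0)\to m(0)=0$ in probability, and (9) follows.

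In all remaining necessity arguments, $X$ is uniform on $[0,1]$ and $Y$ is an independent uniform sign, so that $m=0$. We fix a point $x$ at which the assumed convergence holds. Given the whole sequence $X_1,X_2,\dots$, the variable $m_n(x)$ has the distribution of $\sum_i v_{ni}\sigma_i$, whatever that sequence is. Lemma 2 with $K=1$ gives $P(m_n(x)\ge w_n)\ge1/4$, which proves (10).

We now show that under (7), for any increasing sequence of integers $n_j$,

$$\sum_j P(|m_{n_j}(x)|>\varepsilon)<\infty\ \text{ for all }\varepsilon>0\quad\Longrightarrow\quad\liminf_{j\to\infty}w_{n_j}\log j=0. \tag{16}$$

For $j\ge2$ let $K_j=\lceil\log_2j\rceil$, and let $s_j$ be the sum of the $K_j$ largest weights of $m_{n_j}$. By Lemma 2, $P(m_{n_j}(x)\ge s_j)\ge1/(4j)$. This is not summable, so the premise of (16) forces $\liminf s_j=0$. For large $j$, (7) and the second inequality of Lemma 2 give

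$$s_j\ge a\,\frac{K_jw_{n_j}}{1+K_jw_{n_j}}.$$

Hence $\liminf K_jw_{n_j}=0$, which proves (16).

If the estimate is cpc, then (16) applies with $n_j=j$. Thus $1/(w_n\log n)$ is unbounded, and semimonotonicity gives (11). ∎

### Proof of Theorem 3

*The necessity.* Only (12) remains to be proved. Keep the last example, with $m_n(x)\to0$ almost surely. We verify the premise of (16) for $n_j=2^{j^2}$.

Let $W_j$ be the total weight that $m_{n_j}(x)$ gives to the observations with indices at most $n_{j-1}$. Let $M_j$ be the part of the sum $m_{n_j}(x)$ contributed by the other observations, so that $|m_{n_j}(x)-M_j|\le W_j$. Ties have probability zero, so by symmetry every observation has expected weight $1/n_j$. Therefore $EW_j=n_{j-1}/n_j=2^{1-2j}$, and $W_j\to0$ almost surely.

The $W_j$ depend only on $X_1,X_2,\dots$. By Fubini's theorem, we can fix a realization of this sequence for which $W_j\to0$, and $m_{n_j}(x)\to0$ for almost all signs $Y_1,Y_2,\dots$. Write $P'$ for probability over the signs alone.

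Under $P'$ the $M_j$ tend to $0$ almost surely. They are independent, since they involve disjoint sets of signs. The second Borel–Cantelli lemma gives $\sum_jP'(|M_j|>\varepsilon)<\infty$ for every $\varepsilon>0$. The law of $m_{n_j}(x)$ is the same under $P$ and $P'$, so as soon as $W_j\le\varepsilon$,

$$P(|m_{n_j}(x)|>2\varepsilon)=P'(|m_{n_j}(x)|>2\varepsilon)\le P'(|M_j|>\varepsilon).$$

Thus (16) applies. Since $\log\log n_j\le2\log j$, the sequence $1/(w_n\log\log n)$ is unbounded, and semimonotonicity gives (12).

*The sufficiency.* Again assume $0\le Y\le1$ and $0\le m\le1$, and take $x,\varepsilon,r,p$ and $F_n$ as in (14). By (3), Lemma 1 applies to $f(u,y)=y-m(x)$. With $N=\exp(\exp(\varepsilon^2k))$, the right side of (5) equals $2(k+1)e^{-\varepsilon^2k}$, which is summable in $k$. Put

$$\ell_n=\varepsilon^{-2}\log\log n,\qquad L=\lfloor pn/2\rfloor,\qquad T_k=\sum_{i=1}^k\big(Y_i(x)-m(x)\big),$$

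where the ranks refer to the first $n$ observations. The condition $n\le N$ is equivalent to $k\ge\ell_n$. By the Borel–Cantelli lemma, almost surely only finitely many $k$ admit an $n>k$ for which $k\ge\ell_n$ and $D_{nk}$ occurs. Also $\ell_n\to\infty$, and almost surely only finitely many $F_n$ occur. So by (14), almost surely for all large $n$,

$$|T_k|\le2\varepsilon k\quad\text{whenever }\ell_n\le k\le L. \tag{17}$$

For $k<\ell_n$ we have trivially $|T_k|\le\ell_n$. Hence $|T_k|\le2\varepsilon k+\ell_n$ for every $k\le L$.

Let $b_k=v_{nk}-v_{n,k+1}$ for $k<L$, and let $b_L=v_{nL}$. By (13), these numbers are nonnegative and $\sum_k b_k=w_n$. Also $\sum_k kb_k=\sum_{i\le L}v_{ni}\le1$. Summation by parts now gives

$$|m_n(x)-m(x)|\le\Big|\sum_{k=1}^Lb_kT_k\Big|+\sum_{i>L}v_{ni}\le2\varepsilon+w_n\ell_n+\sum_{i>pn/2}v_{ni}.$$

The last two terms tend to $0$ by (12) and (9). Thus $\limsup|m_n(x)-m(x)|\le2\varepsilon$ almost surely. Letting $\varepsilon\downarrow0$ along a sequence completes the proof. ∎

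*Remark 2. (Data-dependent choice of $k$.)* The bound (17) is simultaneous in $k$. Hence, for bounded $Y$ and at every Lebesgue point $x$, the plain average over $k_n$ neighbors converges almost surely even if $k_n$ depends on the data. It suffices that $k_n/n\to0$ and $k_n/\log\log n\to\infty$ almost surely. For uniformity in the bandwidth of kernel estimates, see Einmahl and Mason (2005).

*Remark 3. (Related work.)* Several ingredients come from Devroye (1982):

- the decomposition (15) and the use of summation by parts;
- conditioning on the $(k+1)$-st neighbor;
- the observation that a new point joins the $k$ nearest with probability at most $k/n$;
- the example with independent noise, and its study along a sparse subsequence.

The conditioning also appears, with randomized tie-breaking, in Chaudhuri and Dasgupta (2014). Counting only the times at which an event begins to occur is the idea behind the Borel–Cantelli lemma of Barndorff-Nielsen (1961). The role of ties for a single neighbor is examined by Cesari and Colomboni (2020).

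The present proof departs from Devroye's in (5), (6) and (16). Inequality (5) replaces his maximal version of Bennett's inequality, his dyadic blocks, and his separate treatment of the times at which $k_n$ changes. Inequality (6) handles ties without auxiliary random variables. Lemma 2 and (16), together with the bound on $EW_j$, replace Kolmogorov's exponential lower bound, the binomial tail asymptotics, and the almost sure bounds on extreme order statistics. This comparison is with the 1982 paper; we have not made a line-by-line comparison with the treatment in Biau and Devroye (2015).
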